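# A Short Proof of the $O(1/T)$ Rate of Stochastic Average ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of Zhong and Kwok's theorem that stochastic average ADMM converges at rate $O(1/T)$ in objective value and feasibility violation. The proof adds three inequalities, one for each subproblem and one for the random draw, and telescopes the sum. It needs no variational inequality, dual comparison point or variance bound. The original constants are recovered and slightly improved, and the individual losses need not be convex as long as their average is.

## I. Introduction

The alternating direction method of multipliers (ADMM) [1], [2] is a standard solver for the convex problem

$$\min_{x,y}\ \Phi(x,y)\equiv\phi(x)+\psi(y)\quad:\quad Ax+By=c. \tag{1}$$

In regularized risk minimization with $n$ samples, the first term is an average loss plus a regularizer:

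$$\phi=\ell+\Omega,\qquad \ell=\frac1n\sum_{i=1}^n\ell_i. \tag{2}$$

Batch ADMM has error $O(1/T)$ after $T$ iterations [3], [4], but each iteration reads the whole data set. The first stochastic variants read one sample per iteration and guarantee only $O(1/\sqrt T)$ [5], [6]. Building on incremental gradient and surrogate methods [7], [8], Zhong and Kwok [9] introduced *stochastic average ADMM* (SA-ADMM), which attains $O(1/T)$ with one new gradient per iteration. Later work reduced the storage requirement by changing the algorithm [10], [11].

Here we keep the algorithm and simplify its analysis. The main observation is that the feasibility violation needs no argument of its own. Telescoping a bound on the objective alone leaves over the squared norm of the last multiplier, and this term already controls the violation with the required constant. The objective bound, in turn, follows by comparing function values at the new iterate and at the optimum. The complete proof is in Appendix A and relies on no cited result.

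**Notation.** The norm $\|\cdot\|$ is Euclidean, and $\|x\|_H^2=x^THx$ for a positive semidefinite (psd) matrix $H$. We write $(x^*,y^*)$ for an optimal solution of (1). Results of [9] are numbered as in its arXiv version.

## II. Batch and Stochastic ADMM

With penalty parameter $\rho>0$ and scaled multiplier $\alpha_t$, batch ADMM iterates

$$x_{t+1}\leftarrow\arg\min_x\ \phi(x)+\frac\rho2\|Ax+By_t-c+\alpha_t\|^2, \tag{3}$$

$$y_{t+1}\leftarrow\arg\min_y\ \psi(y)+\frac\rho2\|Ax_{t+1}+By-c+\alpha_t\|^2, \tag{4}$$

$$\alpha_{t+1}\leftarrow\alpha_t+Ax_{t+1}+By_{t+1}-c. \tag{5}$$

The stochastic variants considered here modify only (3).

He and Yuan [3] analyze this iteration as a variational inequality in the primal and dual variables. Ouyang *et al.* [5] extend their argument to stochastic gradients. They carry a free multiplier through the analysis and finally maximize over a ball of radius $\gamma$. This bounds the objective gap plus $\gamma$ times the feasibility violation, which is the criterion adopted in [9].

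For batch ADMM, the argument closest to ours is that of Wang and Banerjee [4, Lemma 2]. Using subgradients, they bound the objective gap by a telescoping expression that contains $\|\alpha_t\|^2$. They then discard the terminal term and treat feasibility separately, using a KKT point. They also note that the multiplier accumulates the constraint residuals. A telescoping sum of this kind underlies the ergodic feasibility bound of Davis and Yin [12].

## III. Stochastic Average ADMM (SA-ADMM)

### A. Algorithm

We assume that $\ell$ is convex, that $\Omega$ and $\psi$ are proper, closed and convex, and that each $\ell_i$ is $L$-smooth. Smoothness is used only through

$$\ell_i(x)\le Q_i(x;z)\equiv\ell_i(z)+\nabla\ell_i(z)^T(x-z)+\frac L2\|x-z\|^2. \tag{6}$$

As the algorithm presupposes, the minimum in (4) is attained. Ties are broken by a fixed rule.

SA-ADMM starts from given $x_0,y_0,\alpha_0$, with $\tau_i(-1)=0$ for all $i$. Iteration $t$ draws $k(t)$ uniformly from $\{1,\dots,n\}$, independently of the past. It sets $\tau_{k(t)}(t)=t$, keeps $\tau_i(t)=\tau_i(t-1)$ for the other indices, and forms the surrogate

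$$P_t(x)=\frac1n\sum_{i=1}^nQ_i(x;x_{\tau_i(t)})\ \ge\ \ell(x). \tag{7}$$

It then computes

$$x_{t+1}\leftarrow\arg\min_x\ P_t(x)+\Omega(x)+\frac\rho2\|Ax+By_t-c+\alpha_t\|^2+\frac12\|x-x_t\|_H^2, \tag{8}$$

followed by (4) and (5). The output is $\bar x_T=\frac1T\sum_{t=1}^Tx_t$ and $\bar y_T=\frac1T\sum_{t=1}^Ty_t$.

The update rules of [9] correspond to two psd choices of $H$.

- The *exact* rule has $H=0$.
- The *inexact Uzawa* rule replaces the penalty by its linearization at $x_t$ plus $\frac{L_A}2\|x-x_t\|^2$, where $L_AI\succeq\rho A^TA$. The penalty is quadratic with Hessian $\rho A^TA$, so this is (8) with $H=H_x\equiv L_AI-\rho A^TA$.

The sign of $\alpha_t$ in (8) is the one in the closed-form updates of [9].

### B. Discussion

Our proof applies one property of minimizers to both (8) and (4). This is the quadratic case of the three-point property [13], which Mairal also uses for surrogate methods [14, Lemma 2.3]. The penalty terms remain complete squares throughout, and they combine by the classical three-vector identity associated with Fréchet and Hlawka.

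The stored gradients enter through a single number, the surrogate's error at the optimum, $P_t(x^*)-\ell(x^*)$. Its recursion with factor $1-1/n$ is adapted from Mairal's analysis of MISO [8], [14], which tracks squared distances to the stored points. Tracking the error itself avoids the conversion to distances. Latafat *et al.* [15] also work with surrogate errors, viewed as Bregman distances, and likewise do not require convex individual losses.

Table I compares our proof with the route indicated in [9], which combines the analyses of MISO and ADMM. The arXiv text of [9] available to us refers to appendices that it does not include, and we know of no later proof of its theorem. The comparison is therefore with the arguments of [3], [5], [8], on which it builds.

**Table I.** Ingredients of the two routes.

| | Route through [3], [5], [8] | Appendix A |
|---|---|---|
| comparison point | $(x^*,y^*)$ and a free multiplier | $(x^*,y^*)$ |
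| subproblems | optimality conditions assembled into a variational inequality | one comparison of values, used twice |
| algebra | separate identities for the proximal, coupling and dual terms | one identity |
| stored gradients | errors bounded by distances, then a recursion | recursion on the error |
| feasibility | average the variational inequality, then maximize over a ball | Young's inequality on a leftover term |

### C. Convergence Analysis

Let $H_y\equiv\rho B^TB$. Inequality (9) below is the main theorem of Zhong and Kwok [9, Theorem 1]. Appendix A gives its proof.

**Theorem 1.** *Under the inexact Uzawa rule, for all $T\ge1$ and $\gamma>0$,*

$$\begin{aligned}
&\mathbb E\big[\Phi(\bar x_T,\bar y_T)-\Phi(x^*,y^*)+\gamma\|A\bar x_T+B\bar y_T-c\|\big]\\
&\quad\le\frac1{2T}\Big\{\|x^*-x_0\|_{H_x}^2+nL\|x^*-x_0\|^2+\|y^*-y_0\|_{H_y}^2+2\rho\Big(\frac{\gamma^2}{\rho^2}+\|\alpha_0\|^2\Big)\Big\}.
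\end{aligned} \tag{9}$$

*Moreover, the last term in the braces can be lowered to $(\gamma+\rho\|\alpha_0\|)^2/\rho$.*

**Remark 1.** The lowered term is the one familiar from batch ADMM [16, Ch. 15]. Only the feasibility of $(x^*,y^*)$ is used, and no dual solution needs to exist.

The same argument yields [9, Theorem 2], without its restriction to $\Omega=0$ (Appendix B).

**Theorem 2.** *Under the exact rule, both bounds of Theorem 1 hold with the term $\|x^*-x_0\|_{H_x}^2$ removed.*

If $B$ is invertible, the output can be made feasible by setting $y(\bar x_T)=B^{-1}(c-A\bar x_T)$, as in [6], [9]. Appendix C gives the resulting bound.

**Corollary 1.** *Let $\psi$ be $\tilde L$-Lipschitz and $B$ invertible, and let $L_B$ be the largest eigenvalue of $(B^{-1})^TB^{-1}$. With $H=H_x$ or $H=0$ according to the rule used,*

$$\begin{aligned}
&\mathbb E\big[\Phi(\bar x_T,y(\bar x_T))-\Phi(x^*,y^*)\big]\\
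&\quad\le\frac1{2T}\Big\{\|x^*-x_0\|_H^2+nL\|x^*-x_0\|^2+\|y^*-y_0\|_{H_y}^2+\frac{(\tilde L\sqrt{L_B}+\rho\|\alpha_0\|)^2}{\rho}\Big\}.
\end{aligned}$$

**Remark 2.** For $\alpha_0=0$, this is [9, Corollary 1]. For $\alpha_0\ne0$, the bound printed there lacks the cross term $2\tilde L\sqrt{L_B}\|\alpha_0\|$, and Example 2 shows that it can then fail.

## IV. Examples

In this section, two scalar examples clarify the statements above. Both use $n=1$, $L=\rho=1$, $c=0$ and $T=3$, and both have $x^*=y^*=0$.

**Example 1 (convexity of $\ell$ is needed).** The losses considered in [9] are convex, although convexity is stated there only for $\phi$ and $\psi$. Some such assumption on the loss is necessary. Take

$$\ell(x)=-\tfrac12x^2,\qquad \Omega(x)=\tfrac12x^2+2|x|,\qquad \psi=0,$$

so that $\phi(x)=2|x|$ is convex. Let $A=0$, $L_A=0$, $B=1$, $\gamma=1$, $x_0=4$ and $y_0=\alpha_0=0$. Update (8) minimizes $(x-x_t)^2+2|x|$, giving $(x_1,x_2,x_3)=(3,2,1)$, while $y_t=\alpha_t=0$. The left side of (9) is $4$ and the right side is $3$.

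**Example 2 (the cross term cannot be dropped).** Take $\ell=\Omega=0$, $\psi(y)=|y|$, $A=L_A=1$, $B=-1$, $x_0=y_0=0$ and $\alpha_0=1$. Then $x_{t+1}=(x_t+y_t-\alpha_t)/2$, and

$$(x_1,x_2,x_3)=(-\tfrac12,-\tfrac12,-\tfrac14),\qquad y_1=y_2=y_3=0,\qquad(\alpha_1,\alpha_2,\alpha_3)=(\tfrac12,0,-\tfrac14).$$

The objective gap at $(\bar x_3,y(\bar x_3))$ is $5/12$. Corollary 1 bounds it by $2/3$, whereas the bound without the cross term is $1/3$.

## V. Conclusion

We have derived the $O(1/T)$ rate of SA-ADMM from three inequalities and one identity. A single telescoping sum controls both the objective and the feasibility violation, and it covers both update rules.

## Appendix A: Proof of Theorem 1

We treat (8) with an arbitrary psd matrix $H$. Translate the variables so that $x^*=0$ and $y^*=0$. Since $Ax^*+By^*=c$, this makes $c=0$ and leaves the residuals and multipliers unchanged.

Suppose that $z$ minimizes $F$, where $F$ is a convex function plus a quadratic with Hessian $G\succeq0$, and that $F(0)$ is finite. Then

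$$F(z)+\tfrac12\|z\|_G^2\le F(0). \tag{10}$$

Indeed, for $0<s<1$ we have $F(z)\le F((1-s)z)\le(1-s)F(z)+sF(0)-\frac{s(1-s)}2\|z\|_G^2$. Subtract $(1-s)F(z)$, divide by $s$, and let $s\to0$.

Also, convexity of $\ell$ gives, for every $z$,

$$\frac1n\sum_{i=1}^nQ_i(0;z)=\ell(z)-\nabla\ell(z)^Tz+\frac L2\|z\|^2\le\ell(0)+\frac L2\|z\|^2. \tag{11}$$

Define

$$\delta_t=P_t(0)-\ell(0),\qquad V_t=n\delta_t+\tfrac12\|x_t\|_H^2+\tfrac12\|y_t\|_{H_y}^2+\tfrac\rho2\|\alpha_t\|^2,$$

where one extra draw $k(T)$ defines $\delta_T$. By (7), $\delta_t\ge0$. Since all $\tau_i(0)=0$, (11) gives $\delta_0\le\frac L2\|x_0\|^2$.

Let $\mathbb E_t$ denote expectation given $k(0),\dots,k(t)$. These draws determine $P_t$, $x_{t+1}$, $y_{t+1}$ and $\alpha_{t+1}$.

**One iteration.** Write $u=Ax_{t+1}$, $v=By_t$ and $a=\alpha_t$. Apply (10) to (8), with $G=LI+H+\rho A^TA$. Using $P_t(x_{t+1})\ge\ell(x_{t+1})$ and $\|x_{t+1}-x_t\|_H^2\ge0$, we get

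$$\begin{aligned}
&\phi(x_{t+1})+\tfrac L2\|x_{t+1}\|^2+\tfrac12\|x_{t+1}\|_H^2+\tfrac\rho2\big(\|u+v+a\|^2+\|u\|^2\big)\\
&\qquad\le\phi(0)+\delta_t+\tfrac12\|x_t\|_H^2+\tfrac\rho2\|v+a\|^2.
\end{aligned} \tag{12}$$

Apply (10) to (4), with $G=H_y$, and use (5):

$$\psi(y_{t+1})+\tfrac\rho2\|\alpha_{t+1}\|^2+\tfrac12\|y_{t+1}\|_{H_y}^2\le\psi(0)+\tfrac\rho2\|u+a\|^2. \tag{13}$$

The next draw replaces each term $Q_i(0;x_{\tau_i(t)})$ by $Q_i(0;x_{t+1})$ with probability $1/n$. Hence, by (11),

$$n\,\mathbb E_t\delta_{t+1}\le(n-1)\delta_t+\tfrac L2\|x_{t+1}\|^2. \tag{14}$$

Add (12), (13) and (14). The terms $\frac L2\|x_{t+1}\|^2$ cancel, and expanding the squares shows that

$$\|v+a\|^2+\|u+a\|^2-\|u+v+a\|^2-\|u\|^2=\|v\|^2+\|a\|^2-\|u+v\|^2.$$

Dropping $-\|u+v\|^2$ and noting that $\rho\|v\|^2=\|y_t\|_{H_y}^2$, we obtain

$$\Phi(x_{t+1},y_{t+1})-\Phi(0,0)+\mathbb E_tV_{t+1}\le V_t. \tag{15}$$

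**Summation.** Take expectations in (15) and sum over $t=0,\dots,T-1$. Since $\Phi$ is convex and $V_T\ge\frac\rho2\|\alpha_T\|^2$,

$$\mathbb E\Big[T\big(\Phi(\bar x_T,\bar y_T)-\Phi(0,0)\big)+\tfrac\rho2\|\alpha_T\|^2\Big]\le V_0. \tag{16}$$

Summing (5) gives $T(A\bar x_T+B\bar y_T)=\alpha_T-\alpha_0$. Therefore

$$T\gamma\|A\bar x_T+B\bar y_T\|\le\gamma\|\alpha_T\|+\gamma\|\alpha_0\|\le\tfrac\rho2\|\alpha_T\|^2+\frac{\gamma^2}{2\rho}+\gamma\|\alpha_0\|. \tag{17}$$

By (16), (17) and the bound on $\delta_0$, the left side of (9) is at most

$$\frac1T\Big(V_0+\frac{\gamma^2}{2\rho}+\gamma\|\alpha_0\|\Big)\le\frac1{2T}\Big\{\|x_0\|_H^2+nL\|x_0\|^2+\|y_0\|_{H_y}^2+\frac{(\gamma+\rho\|\alpha_0\|)^2}\rho\Big\}. \tag{18}$$

Taking $H=H_x$ and undoing the translation gives the sharper bound. Inequality (9) follows from $(p+q)^2\le2p^2+2q^2$. ∎

**Remark 3.** The theorem also holds for nonconvex $\Omega$, provided that $\ell$ and $\phi$ are convex. Write the objective of (8) as $F=\phi+g$, where $g$ is a quadratic with Hessian $G$ minus $\ell$. At $z=x_{t+1}$ we have $-\nabla g(z)\in\partial\phi(z)$, so

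$$F(0)-F(z)\ge g(0)-g(z)+\nabla g(z)^Tz=\tfrac12\|z\|_G^2-b,$$

where $b=\ell(0)-\ell(z)+\nabla\ell(z)^Tz$. Thus (12) gains $+b$ on its right side. Since $b$ is exactly the slack in (11), inequality (14) gains $-b$, and (15) is unchanged.

## Appendix B: Proof of Theorem 2

Take $H=0$ in (18). ∎

## Appendix C: Proof of Corollary 1

Since $\bar y_T-y(\bar x_T)=B^{-1}(A\bar x_T+B\bar y_T-c)$, Lipschitz continuity of $\psi$ gives

$$\Phi(\bar x_T,y(\bar x_T))\le\Phi(\bar x_T,\bar y_T)+\tilde L\sqrt{L_B}\,\|A\bar x_T+B\bar y_T-c\|.$$

Apply (18) with $\gamma=\tilde L\sqrt{L_B}$. ∎
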